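\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\algrule}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}

\title{A short proof of the complexity bounds for\\ universal subgradient and proximal bundle methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the complexity bounds of Guigues, Liang, and Monteiro for their universal composite subgradient and proximal bundle methods. The bounds are obtained with their original constants, and the one for the bundle method is slightly improved. The unknown strong convexity parameter is recovered by evaluating the prox inequality at one convex combination, and the null iterations are counted by one telescoping sum.

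\medskip\noindent
{\bf Key words.} composite optimization, strong convexity, universal method, proximal bundle method
\end{abstract}

\section{Introduction}

The subject of this paper is the hybrid composite optimization problem
\begin{equation}\label{eq:prob}
\phi_*:=\min\{\phi(x):=f(x)+h(x):x\in\R^n\},
\end{equation}
where $f$ and $h$ are closed convex functions and $f$ has a subgradient oracle with $\|f'(x)-f'(y)\|\le 2M_f+L_f\|x-y\|$ on $\dom h$. Let $\mu_\phi$ and $\mu_h$ be the largest strong convexity moduli of $\phi$ and $h$.

Guigues, Liang, and Monteiro \cite{GLM} propose a composite subgradient method (U-CS) and a proximal bundle method (U-PB) that use none of these parameters. Their main results, Theorems 2.2 and 2.3 of \cite{GLM}, say that both methods are $\mu_\phi$-universal: their iteration counts are bounded in terms of $\mu_\phi$, although the models they minimize may have modulus only $\mu_h$.

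Our goal is a proof of these two theorems that:
\begin{itemize}
\item[(1)] keeps all their constants and covers all inputs of the methods;
\item[(2)] uses nothing beyond the definition of strong convexity, the usual bound on the linearization error of $f$, and elementary inequalities.
\end{itemize}

{\bf Related literature.} We first discuss the methods and then the techniques that we borrow.

{\it Universal methods:} Methods that adapt to unknown smoothness are due to Nesterov \cite{Nes15} and Lan \cite{Lan}, and U-CS is a variant of the primal method of \cite{Nes15}. Bounds in terms of $\mu_h$ appear in \cite{LM21,LM24}. Adaptation to unknown growth is obtained by restarts in \cite{RG}, and more recently by other algorithms in \cite{JTZ,LinZ}. To our knowledge, \cite{GLM} contains the only previous proof of the bounds considered here.

{\it Proof techniques:} Testing a prox subproblem on a segment that ends at a minimizer is a familiar device (see \cite{Nes13,DG}). Our two starting inequalities for null iterations, \eqref{eq:gap} and \eqref{eq:drop} below, are also known. Versions of them appear in \cite{LM21}, in Lemmas 3.1 and 3.2 of Liang and Chen \cite{LC}, and in Lemmas 2 and 3 of Liao and Zheng \cite{LZ}, who use them to remove a logarithmic factor under H\"older smoothness. Quadratic recursions for null iterations go back at least to Kiwiel \cite{Kiw}. Finally, the fact that a larger stepsize gives longer but proportionally fewer cycles is central to \cite{LM21,LM24}.

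{\bf Our contribution.} The proof in \cite{GLM} passes through seventeen auxiliary statements. Ours needs three, because of the following changes.

First, \cite{GLM} derives its key contraction by constructing an $\eps$-subgradient, shifting the data by a quadratic, and invoking a lemma on $\eps$-subgradients of strongly convex functions (Lemmas 3.3, 3.4, and A.1 there). We replace all of this by one substitution and retain only a final Cauchy--Schwarz step. The contraction factor comes out as an average of two fractions, from which its properties can be read off.

Second, the analysis of null iterations in Lemmas 4.2--4.4 and A.4--A.6 of \cite{GLM} is replaced by a telescoping sum with no case distinction. This also avoids an inequality in \cite{GLM} that does not hold in general (see Subsection~\ref{sub:PB}).

Third, we count each serious cycle by its actual length. Both theorems then follow from a single condition on that length.

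{\bf Organization of the paper.} Subsection~\ref{sub:not} fixes notation. Section~\ref{sec:methods} states the two methods and their bounds. Section~\ref{sec:frame} proves the contraction and sums it over the serious steps. Section~\ref{sec:proofs} completes the proofs, and Section~\ref{sec:end} contains some final remarks.

\subsection{Basic definitions and notation}\label{sub:not}

The norm is Euclidean, logarithms are natural, and all convex functions are proper. For $\gamma\ge0$, a function $\Psi$ is called $\gamma$-convex if
\begin{equation}\label{eq:sc}
\Psi(\tau y+(1-\tau)u)\le\tau\Psi(y)+(1-\tau)\Psi(u)-\frac{\gamma\tau(1-\tau)}{2}\|y-u\|^2
\end{equation}
for all $y,u\in\dom\Psi$ and $\tau\in[0,1]$. If $x$ minimizes such a function, then taking $y=x$ and $\tau\uparrow1$ gives
\begin{equation}\label{eq:growth}
\Psi(u)\ge\Psi(x)+\frac{\gamma}{2}\|u-x\|^2\qquad\forall u\in\R^n.
\end{equation}
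We write $\ell_f(\cdot;x):=f(x)+\langle f'(x),\cdot-x\rangle$.

\section{The universal subgradient and proximal bundle methods}\label{sec:methods}

This section recalls the methods of \cite{GLM} and states the results proved in Section~\ref{sec:proofs}. The standing assumptions are:
\begin{itemize}
\item[(A1)] $f$ and $h$ are closed convex, $\dom h\subset\dom f$, and an oracle returns $f'(x)\in\partial f(x)$ at each $x\in\dom h$;
\item[(A2)] for some $M_f,L_f\ge0$, we have $\|f'(x)-f'(y)\|\le2M_f+L_f\|x-y\|$ on $\dom h$;
\item[(A3)] problem \eqref{eq:prob} has an optimal solution.
\end{itemize}
Integrating (A2) along the segment from $y$ to $x$ gives the standard estimate
\begin{equation}\label{eq:lin}
f(x)-\ell_f(x;y)\le2M_f\|x-y\|+\frac{L_f}{2}\|x-y\|^2\qquad\forall x,y\in\dom h.
\end{equation}

Both methods take as input $\hat x_0\in\dom h$, $\chi\in[0,1)$, a stepsize $\lam_0>0$, and a tolerance $\beps>0$. Let $x_*$ be the optimal solution closest to $\hat x_0$, and set
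\[
d_0:=\|\hat x_0-x_*\|,\qquad \eps:=\frac{(1-\chi)\beps}{2},\qquad \mu:=\mu_\phi,\qquad \nu:=\mu_h.
\]
Since $f$ is convex, $0\le\nu\le\mu$. For $N,W>0$, define
\begin{align*}
\mathcal S(N,W)&:=\min\left\{\min\left[\frac1\chi\left(N+\frac W\mu\right),\,N+\frac W\nu\right]\log\left(1+\frac{\mu d_0^2}{\beps}\right),\ \frac{Wd_0^2}{\beps}\right\},\\
\mathcal C(N,W)&:=\mathcal S(N,W)+N\left\lceil2\log\frac{\lam_0W}{N}\right\rceil.
\end{align*}
A fraction with zero denominator is $+\infty$. If the inner minimum is infinite, then $\mathcal S(N,W)$ means $Wd_0^2/\beps$.

\subsection{The composite subgradient method}

\algrule
U-CS$(\hat x_0,\chi,\lam_0,\beps)$
\algrule
\begin{itemize}
\item[0.] Start with $\lam=\lam_0$ and $k=1$.
\item[1.] Let $x$ minimize $\ell_f(\cdot;\hat x_{k-1})+h+\|\cdot-\hat x_{k-1}\|^2/(2\lam)$. Stop if $\phi(x)-\phi_*\le\beps$.
\item[2.] If $f(x)-\ell_f(x;\hat x_{k-1})-(1-\chi)\|x-\hat x_{k-1}\|^2/(2\lam)\le\eps$, put $(\hat x_k,\lam_k)=(x,\lam)$ and increase $k$ by one. Otherwise, halve $\lam$. Return to step 1.
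\end{itemize}
\algrule

An iteration is one execution of step 1. The following is Theorem 2.2 of \cite{GLM}.

\begin{theorem}\label{thm:CS}
Assume (A1)--(A3) with $(M_f,L_f)\ne(0,0)$. Then U-CS stops within $\mathcal C(1,Q/\beps)$ iterations, where
\[
Q:=\frac{8M_f^2+2\beps L_f}{(1-\chi)^2}+\frac{\beps}{\lam_0}.
\]
\end{theorem}

In the degenerate case $M_f=L_f=0$, letting $L_f\downarrow0$ in the theorem gives the same bound plus one. The extra iteration is necessary there, because the bound is zero when $d_0=0$.

\subsection{The proximal bundle method}\label{sub:PB}

We state U-PB with its inner index $j$ restarted in every cycle.

\algrule
U-PB$(\hat x_0,\chi,\lam_0,\beps,\overline N)$, with an integer $\overline N\ge1$
\algrule
\begin{itemize}
\item[0.] Start with $\lam=\lam_0$ and $k=1$.
\item[1.] Begin a cycle: put $x_0=\hat x_{k-1}$ and $j=1$, and choose a closed convex $f_1$ with $\ell_f(\cdot;x_0)\le f_1\le f$.
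\item[2.] Let $x_j$ and $m_j$ be the minimizer and the minimum value of $f_j+h+\|\cdot-x_0\|^2/(2\lam)$. Stop if $\phi(x_j)-\phi_*\le\beps$.
\item[3.] Compute
\begin{equation}\label{eq:t}
t_j:=\min_{y\in\{x_1,\dots,x_j\}}\left\{\phi(y)+\frac{\chi}{2\lam}\|y-x_0\|^2\right\}-m_j,
\end{equation}
let $y_j$ attain the minimum, and make one of three updates.
\begin{itemize}
\item[a)] {\bf Serious}, if $t_j\le\eps$: put $(\hat x_k,\hat y_k,\lam_k)=(x_j,y_j,\lam)$, increase $k$ by one, and return to step 1.
\item[b)] {\bf Reset}, if $t_j>\eps$ and $j=\overline N$: halve $\lam$ and return to step 1.
\item[c)] {\bf Null}, if $t_j>\eps$ and $j<\overline N$: choose a closed convex $f_{j+1}$ with
\[
\max\{\bar f_j,\ell_f(\cdot;x_j)\}\le f_{j+1}\le f,
\]
where $\bar f_j$ is any convex function whose use in place of $f_j$ in step 2 changes neither $x_j$ nor $m_j$. Increase $j$ by one and return to step 2.
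\end{itemize}
\end{itemize}
\algrule

An iteration is one execution of step 2. A cycle is called serious or reset according to the update that ends it, and final if the method stops in it. Step 3.c is the bundle update of \cite{GLM}, where the convexity of $\bar f_j$ is implicit (see Lemma A.4 there). As noted in \cite{GLM}, the choice $\overline N=1$ and $f_1=\ell_f(\cdot;x_0)$ gives U-CS.

The first assertion below is Theorem 2.3 of \cite{GLM}. The condition $M_f>0$ is needed for $B$ to be defined.

\begin{theorem}\label{thm:PB}
Assume (A1)--(A3) with $M_f>0$, and let $\dom h$ have diameter at most $D<\infty$. Then U-PB stops within $\mathcal C(\overline N,U/\beps)$ iterations, where
\[
U:=\frac{4(M_f^2+\beps L_f)B}{(1-\chi)^2}+\frac{\overline N\beps}{\lam_0},\qquad
B:=8+12\log\left(1+\frac{L_f^2D^2\overline N}{16M_f^2}\right).
\]
The same holds with $B$ replaced by the smaller number
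\[
B_0:=7+\log\kappa,\qquad\text{where}\quad\kappa:=1+\frac{9L_f^2D^2}{16M_f^2}.
\]
\end{theorem}

Two remarks are in order. First, $B_0<B$ because $1+9z\le(1+z)^9$ for $z\ge0$, and $B_0$ does not depend on $\overline N$. Second, case b) in the proof of Lemma 4.4 of \cite{GLM} uses the inequality
\[
\frac{(M_f^2+L_f^2D^2/16)\overline N}{M_f^2+\eps L_f}\le1+\frac{L_f^2D^2\overline N}{16M_f^2},
\]
which fails when $L_f=0$ and $\overline N\ge2$. The direct repair adds a multiple of $\log\overline N$ to $B$. Our proof does not use that lemma, and shows that the theorem holds as originally stated.

\section{A functional framework for serious steps}\label{sec:frame}

This section works in the framework called FSCO in \cite{GLM}. Here $\phi$ may be any closed $\mu$-convex function with a minimizer $x_*$, and $\nu$ any number in $[0,\mu]$.

Call $(x,y,\lam)$, with $\lam>0$, an {\it admissible step from $c$} if there is a closed $\nu$-convex $\Gamma\le\phi$ such that $x$ minimizes $\Gamma+\|\cdot-c\|^2/(2\lam)$ and the minimum value $m$ satisfies
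\begin{equation}\label{eq:adm}
\phi(y)+\frac{\chi}{2\lam}\|y-c\|^2-m\le\frac{(1-\chi)\beps}{2}.
\end{equation}
The first result is the contraction. It is proved in Subsection~\ref{sub:con}.

\begin{proposition}\label{prop:con}
If $(x,y,\lam)$ is an admissible step from $c$, then for every $u\in\dom\phi$,
\begin{equation}\label{eq:con}
\|x-u\|^2\le(1-\theta(\lam))\Big(\|c-u\|^2+\lam\beps-2\lam[\phi(y)-\phi(u)]\Big),
\end{equation}
where
\begin{equation}\label{eq:theta}
\theta(\lam):=\chi\,\frac{\lam\mu}{1+\lam\mu}+(1-\chi)\,\frac{\lam\nu}{1+\lam\nu}\in[0,1).
\end{equation}
\end{proposition}

This is the inequality of Proposition 3.1 of \cite{GLM}, whose constant $1+\sigma$ equals $1/(1-\theta(\lam))$. We next sum it, attaching a cost $N_k$ to the $k$-th step.

\begin{theorem}\label{thm:sum}
For $k=1,\dots,K$, let $(\hat x_k,\hat y_k,\lam_k)$ be an admissible step from $\hat x_{k-1}$ with $\phi(\hat y_k)-\phi_*>\beps$, and let $0<N_k\le\min\{N,\lam_kW\}$. Then $\sum_{k=1}^KN_k\le\mathcal S(N,W)$.
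\end{theorem}

\begin{proof}
Put $\alpha_k=\|\hat x_k-x_*\|^2$ and $\theta_k=\theta(\lam_k)$. By \eqref{eq:con} with $u=x_*$,
\begin{equation}\label{eq:rec}
0\le\alpha_k\le(1-\theta_k)(\alpha_{k-1}-\lam_k\beps).
\end{equation}
Hence $\lam_k\beps\le\alpha_{k-1}-\alpha_k$, and so $\sum_kN_k\le W\sum_k\lam_k\le Wd_0^2/\beps$.

For the other bound, we may assume that the inner minimum in $\mathcal S(N,W)$ is finite. Since $\nu\le\mu$, formula \eqref{eq:theta} gives $\beps\le(1-\theta_k)(1+\lam_k\mu)\beps$. Adding $\mu$ times \eqref{eq:rec}, we get
\[
\beps+\mu\alpha_k\le(1-\theta_k)(\beps+\mu\alpha_{k-1})\le e^{-\theta_k}(\beps+\mu\alpha_{k-1}).
\]
Thus $\sum_k\theta_k\le\log(1+\mu d_0^2/\beps)$. By \eqref{eq:theta}, $\theta_k$ is at least $\chi\lam_k\mu/(1+\lam_k\mu)$ and at least $\lam_k\nu/(1+\lam_k\nu)$. Therefore
\[
N_k\le\theta_k\min\left[\frac1\chi\left(N_k+\frac{N_k}{\lam_k\mu}\right),\,N_k+\frac{N_k}{\lam_k\nu}\right]
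\le\theta_k\min\left[\frac1\chi\left(N+\frac W\mu\right),\,N+\frac W\nu\right].
\]
Summing over $k$ finishes the proof.
\end{proof}

If $\lam_k\ge\underline\lam>0$ for all $k$, then the choice $N_k=N=1$ and $W=1/\underline\lam$ gives the bound of Theorem 3.2 of \cite{GLM} for the number of FSCO iterations before the terminal one.

\subsection{Proof of Proposition \ref{prop:con}}\label{sub:con}

We test the subproblem at
\[
w:=\chi y+(1-\chi)u.
\]
The weight $\chi$ is chosen so that the term $\chi\|y-c\|^2$ in \eqref{eq:adm} cancels. Use first \eqref{eq:adm}, then \eqref{eq:growth} for the subproblem together with $\Gamma\le\phi$, and finally \eqref{eq:sc} for the $2(1+\lam\mu)$-convex function $2\lam\phi+\|\cdot-c\|^2$. This gives
\begin{align*}
&2\lam\phi(y)+\chi\|y-c\|^2-(1-\chi)\lam\beps+(1+\lam\nu)\|x-w\|^2\\
&\quad\le2\lam m+(1+\lam\nu)\|x-w\|^2\\
&\quad\le2\lam\phi(w)+\|w-c\|^2\\
&\quad\le\chi\big[2\lam\phi(y)+\|y-c\|^2\big]+(1-\chi)\big[2\lam\phi(u)+\|u-c\|^2\big]-\chi(1-\chi)(1+\lam\mu)\|y-u\|^2.
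\end{align*}
After cancelling and dividing by $1-\chi$, we obtain
\[
R:=\frac{1+\lam\nu}{1-\chi}\|x-w\|^2+\chi(1+\lam\mu)\|y-u\|^2\le\|c-u\|^2+\lam\beps-2\lam[\phi(y)-\phi(u)].
\]
Since $w-u=\chi(y-u)$, the triangle and Cauchy--Schwarz inequalities yield
\[
\|x-u\|^2\le\big(\|x-w\|+\chi\|y-u\|\big)^2\le\left(\frac{1-\chi}{1+\lam\nu}+\frac{\chi}{1+\lam\mu}\right)R=(1-\theta(\lam))R.
\]
The last two displays prove \eqref{eq:con}. \qed

\section{Proofs of Theorems \ref{thm:CS} and \ref{thm:PB}}\label{sec:proofs}

From now on we regard U-CS as U-PB with $\overline N=1$. The diameter $D$ is used only in Subsection~\ref{sub:pfPB}. The next lemma reduces both theorems to a statement about one cycle.

\begin{lemma}\label{lem:red}
Let $V>0$ be such that, in every cycle with stepsize $\lam$,
\begin{equation}\label{eq:V}
t_j>\eps\quad\Longrightarrow\quad j+1\le\lam V.
\end{equation}
Then U-PB stops within $\mathcal C(\overline N,W)$ iterations, where $W:=V+\overline N/\lam_0$.
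\end{lemma}

\begin{proof}
Let $N_k\le\overline N$ be the length of the $k$-th serious cycle. We claim that $N_k\le\lam_kW$. For $N_k\ge2$, this follows from \eqref{eq:V} with $j=N_k-1$. For $N_k=1$, either $\lam_k=\lam_0$ and $\lam_kW\ge\overline N\ge1$, or $2\lam_k$ was the stepsize of a reset cycle and \eqref{eq:V} gives $2\le2\lam_kV$. This proves the claim.

Each serious update is an admissible step, with $\Gamma=f_j+h$. Moreover, $\phi(\hat y_k)-\phi_*>\beps$, since the method did not stop at $\hat y_k$. By Theorem~\ref{thm:sum}, the serious cycles contain at most $\mathcal S(\overline N,W)$ iterations in total.

The $r$-th reset cycle, if it occurs, has stepsize $2^{1-r}\lam_0$. Hence \eqref{eq:V} with $j=\overline N$ gives
\[
\frac{\lam_0W}{\overline N}=1+\frac{\lam_0V}{\overline N}>1+2^{r-1}>e^{r/2}.
\]
(The last inequality is checked directly for $r\le3$, and $2^{r-1}\ge8^{r/4}>e^{r/2}$ for $r\ge4$.) The total number $r$ of resets therefore satisfies $r<2\log(\lam_0W/\overline N)$. This is also true if $r=0$, because $V>0$. So the method stops, and the reset cycles and the final cycle together contain at most
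\[
(r+1)\overline N\le\overline N\lceil2\log(\lam_0W/\overline N)\rceil
\]
iterations.
\end{proof}

It remains to verify \eqref{eq:V}. Fix a cycle with stepsize $\lam$, and put
\[
s_i:=\|x_i-x_{i-1}\|,\qquad
p:=\frac{4\lam M_f^2}{(1-\chi)^2\beps}=\frac{2\lam M_f^2}{(1-\chi)\eps},\qquad
q:=\frac{\lam L_f}{(1-\chi)^2}.
\]
For $i\ge1$, take $y=x_i$ in the definition \eqref{eq:t} of $t_i$, and use $f_i\ge\ell_f(\cdot;x_{i-1})$ and \eqref{eq:lin}. This gives
\begin{equation}\label{eq:gap}
t_i\le f(x_i)-f_i(x_i)-\frac{1-\chi}{2\lam}\|x_i-x_0\|^2
\le2M_fs_i+\frac{L_f}{2}s_i^2-\frac{1-\chi}{2\lam}\|x_i-x_0\|^2.
\end{equation}
Since $2M_fs_1\le\eps+M_f^2s_1^2/\eps$, the case $i=1$ implies $t_1\le\eps+(p+q-1)(1-\chi)s_1^2/(2\lam)$. Hence
\begin{equation}\label{eq:first}
t_1>\eps\quad\Longrightarrow\quad p+q>1.
\end{equation}

\subsection{Proof of Theorem \ref{thm:CS}}

Take $V=Q/\beps-1/\lam_0>0$, so that $\lam V=2(p+q)$. In U-CS only $j=1$ occurs, so \eqref{eq:first} gives \eqref{eq:V}. The theorem follows from Lemma~\ref{lem:red}. \qed

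\subsection{Proof of Theorem \ref{thm:PB}}\label{sub:pfPB}

For $i\ge2$, the inequality $f_i\ge\bar f_{i-1}$ and \eqref{eq:growth} give $m_i\ge m_{i-1}+s_i^2/(2\lam)$. The minimum in \eqref{eq:t} cannot increase within a cycle, so
\begin{equation}\label{eq:drop}
s_i^2\le2\lam(t_{i-1}-t_i).
\end{equation}

Suppose that $t_j>\eps$. Then $t_1\ge\dots\ge t_j>\eps$ by \eqref{eq:drop}. For $2\le i\le j$, insert $2M_fs_i\le t_i/2+2M_f^2s_i^2/t_i$ into \eqref{eq:gap} and use \eqref{eq:drop} to get
\[
t_i\le\left(\frac{4M_f^2}{t_i}+L_f\right)s_i^2\le\left(\frac{8\lam M_f^2}{t_i}+2\lam L_f\right)(t_{i-1}-t_i).
\]
Add $t_{i-1}-t_i$ to both sides and divide by $t_{i-1}$. With $b:=1+2\lam L_f$, the result is
\[
1\le8\lam M_f^2\left(\frac1{t_i}-\frac1{t_{i-1}}\right)+b\left(1-\frac{t_i}{t_{i-1}}\right)
\le8\lam M_f^2\left(\frac1{t_i}-\frac1{t_{i-1}}\right)+b\log\frac{t_{i-1}}{t_i}.
\]
The right-hand side telescopes. As $t_j>\eps$ and $8\lam M_f^2/\eps\le4p$, we obtain
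\begin{equation}\label{eq:tel}
j-1\le4p+b\log\frac{t_1}{\eps},
\end{equation}
which also holds for $j=1$.

To bound $t_1$, add and subtract $(1-\chi)L_fs_1^2$ in \eqref{eq:gap} and use $s_1\le D$:
\[
t_1\le\left(2M_f+\frac{3L_fD}{2}\right)s_1-\frac{(1-\chi)b}{2\lam}s_1^2
\le\frac{\lam(2M_f+3L_fD/2)^2}{2(1-\chi)b}
\le\frac{4\lam M_f^2\kappa}{(1-\chi)b}=\frac{2p}{b}\,\kappa\eps.
\]
Substitute this into \eqref{eq:tel}. Since $b\log(2p/b)\le2p-b\le2p-1$, we find
\[
j+1\le1+6p+b\log\kappa.
\]
By \eqref{eq:first} and $b\le1+2q$, each of the numbers $1$, $p$, and $b$ is at most $p+4q$. Hence
\[
j+1\le(p+4q)B_0\le(p+4q)B=\lam\left(\frac U{\beps}-\frac{\overline N}{\lam_0}\right).
\]
Thus \eqref{eq:V} holds with $V=U/\beps-\overline N/\lam_0$, whether $U$ is defined with $B$ or with $B_0$. Lemma~\ref{lem:red} gives both assertions. \qed

\section{Concluding remarks}\label{sec:end}

We have derived both bounds of \cite{GLM} from one contraction and one estimate on the length of a cycle. We close with a question raised in Section 5 of \cite{GLM}: are the methods still $\mu_\phi$-universal when $\chi=0$?

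For U-CS the answer is yes, by the usual quadratic growth argument (see \cite{NNG}, and also \cite{CKW} for the universal primal gradient method on strongly convex problems). Let $\mu>0$ and $\alpha_k=\|\hat x_k-x_*\|^2$. In every serious step of U-CS we have $\hat y_k=\hat x_k$. The stopping test and \eqref{eq:growth} give
\[
\Delta_k:=\phi(\hat x_k)-\phi_*\ge\max\left\{\beps,\frac{\mu\alpha_k}{2}\right\}\ge\frac{\beps+\mu\alpha_k}{3}.
\]
Inequality \eqref{eq:con} implies $\alpha_k\le\alpha_{k-1}-\lam_k\Delta_k$, and hence
\[
\left(1+\frac{\lam_k\mu}{3}\right)(\beps+\mu\alpha_k)\le\beps+\mu\alpha_{k-1}.
\]
The proof of Lemma~\ref{lem:red} shows that $\lam_k\ge\beps/Q$. Since $\log(1+z)\ge z/(1+z)$, the term $\mathcal S(1,Q/\beps)$ in Theorem~\ref{thm:CS} may be replaced by
\[
\left(1+\frac{3Q}{\beps\mu}\right)\log\left(1+\frac{\mu d_0^2}{\beps}\right)
\]
for every $\chi\in[0,1)$. This argument needs $\hat y_k=\hat x_k$, so it does not settle the question for U-PB with $\overline N\ge2$.

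\end{document}
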